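\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Asynchronous Inexact Best-Response Schemes in Stochastic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Shanbhag studied potential games in which randomly selected players compute inexact proximal best responses to delayed information. Their main theorem states that the iterates almost surely approach a connected set of Nash equilibria. We give a self-contained proof of about one page. The changes of the potential are summed along an arbitrary sample path, and expectations are taken only afterwards, at a stopping time. The proof uses no auxiliary Lyapunov function, descent lemma or supermartingale convergence theorem, and it allows smaller proximal parameters. Convergence in mean of the gap function and convergence for misspecified games are then deduced from the theorem. A few further lines show that it suffices for each player's proximal parameter to exceed the delay bound times that player's own Lipschitz constant.
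\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, a single function records the gain from every unilateral change of strategy. Exact best responses to current information therefore decrease it. This monotonicity is lost when the responses are computed by sampling, or against strategies that the rivals have already abandoned. Lei and Shanbhag \cite[Theorem 1]{LS} showed that proximal best-response (BR) schemes converge in spite of both defects.

\medskip\noindent{\bf Motivation.} The proof in \cite{LS} restores monotonicity in conditional mean, up to errors, at every iteration. It adds a weighted sum of past steps to the potential and applies the Robbins--Siegmund theorem \cite{RS}. Connectedness, convergence in mean and misspecification each call for further estimates. Yet the conclusions require only a bound on the {\em total} of the squared residuals by the {\em total} of the errors. Such a bound holds on every sample path, whatever the order of play, and it is easy to prove directly.

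\medskip\noindent{\bf Problems of interest.} Let $\N\triangleq\{1,\dots,N\}$ be the set of players, let $X_i\subset\mathbb{R}^{n_i}$ be the strategy set of player $i$, and let $X\triangleq\prod_iX_i$.

{\bf (P1)}: {\em Potential games.} Facing the rival strategies $x_{-i}$, player $i$ minimizes an expected cost $f_i(x_i,x_{-i})\triangleq\E[\psi_i(x_i,x_{-i};\xi)]$ over $x_i\in X_i$. We call $P:X\to\mathbb{R}$ a potential if
\begin{equation}\label{potential}
P(z,x_{-i})-P(x)=f_i(z,x_{-i})-f_i(x)\qquad\forall i\in\N,\ x\in X,\ z\in X_i.
\end{equation}
A point $x\in X$ is a Nash equilibrium (NE) if each $x_i$ minimizes $f_i(\cdot,x_{-i})$ over $X_i$. The set of such points is denoted by $X^*$.

{\bf (P2)}: {\em Misspecified potential games.} The costs are $f_i(x;\theta^*)$, where $\theta^*$ is the unknown minimizer of an expectation-valued function $g$ over a set $\Theta$. The players learn $\theta^*$ as they play.

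\medskip\noindent{\bf Prior research.} The tools used below are classical, and we record where each comes from.

{\em (i) Best-response schemes.} Facchinei, Piccialli and Sciandrone \cite{FPS} analyzed regularized BR schemes for deterministic potential games. Sampling errors, random selection and delays were combined in \cite{LS}, which contains the only proof of the full theorem known to us. Smoothed variants for hierarchical and nonsmooth games appear in \cite{CS,XS}.

{\em (ii) Delayed coordinate descent.} The Lyapunov function of \cite{LS} is adapted from Davis \cite{Davis}, and similar ones are used in \cite{CFKS,SHY}. We return to the older method of Bertsekas and Tsitsiklis \cite[Section 7.5]{BT}, who sum the delayed descent inequalities of a deterministic gradient scheme. An abstract version is \cite[Lemma 3.5]{FJ}. Ubl and Hale \cite{UH} combine this method with the symmetry of cross Lipschitz constants to obtain locally chosen stepsizes. The same symmetry underlies Section~\ref{sec:local}.

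{\em (iii) Almost sure convergence.} Stopping a process before a sum of conditional means exceeds a given level is a standard localization, familiar from the proofs of the Robbins--Siegmund theorem and of L\'evy's conditional Borel--Cantelli lemma. Yang \cite{Yang} also argues first along sample paths, for a randomized proximal linearization method, and then reaches the unselected blocks through the conditional Borel--Cantelli lemma. That a bounded sequence with vanishing steps has a connected cluster set is due to Ostrowski \cite{Ost}, and is noted for asynchronous schemes in \cite[Remark 4.1]{Davis}.

\medskip\noindent{\bf Contributions.} {\bf (i)} In Section~\ref{sec:main} we prove all three parts of \cite[Theorem 1]{LS}, under weaker hypotheses and without invoking any of the results above. Table~\ref{tab} compares the two proofs. We then derive convergence in mean and a purely local condition on the proximal parameters. {\bf (ii)} In Section~\ref{sec:mis} we reduce {\bf (P2)} to {\bf (P1)} by treating the learning error as one more source of inexactness. A reader interested only in the main theorem may stop after the proof of Theorem~\ref{thm:main}.

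\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{LS} & This work\\ \hline\hline
One iteration & descent lemma and monotonicity & convexity at the response\\ \hline
Delays & Lyapunov function with weighted memory & summation over $k$\\ \hline
Randomness & Robbins--Siegmund theorem & tower property up to a stopping time\\ \hline
Connectedness & excursion times and moment estimates & a sign change on a fixed path\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of the main theorem.}\label{tab}
\end{table}

\noindent{\bf Notations.} The norm is Euclidean, $\Pi_A$ is the projection onto a closed convex set $A$, and $\nabla_i$ is the gradient with respect to $x_i$. A sum over $k<K$ starts at $k=0$, and $K=\infty$ is allowed.

\section{Asynchronous Inexact Proximal Best Response}\label{sec:main}
We recall the scheme in Section~\ref{sec:alg}, state the hypotheses in Section~\ref{sec:ass} and prove convergence in Section~\ref{sec:conv}. Section~\ref{sec:local} contains two extensions.

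\subsection{Algorithm Design}\label{sec:alg}
Given $\mu_i>0$, the proximal BR of player $i$ to $y\in X$ is
\begin{equation}\label{prox}
T_i(y)\triangleq\argmin_{z\in X_i}\Big[f_i(z,y_{-i})+\frac{\mu_i}{2}\|z-y_i\|^2\Big].
\end{equation}
At time $k$, player $i$ sees the strategy of player $j$ with a random delay $d_{ij}(k)$, where $d_{ii}(k)=0$. Its view of the game is thus
\[
y^i(k)\triangleq\big(x_1(k-d_{i1}(k)),\dots,x_N(k-d_{iN}(k))\big)\in X,
\]
with $x(k)\triangleq x(0)$ for $k<0$.

\begin{algorithm}[H]
\caption{The inexact proximal BR scheme of \cite{LS}}\label{alg}
Start from $x(0)\in X$ and repeat the following for $k=0,1,\dots$
\begin{enumerate}
\item[(S.1)] Draw a player $i_k\in\N$, where $i$ has probability $p_i>0$.
\item[(S.2)] Player $i=i_k$ moves to a point $x_i(k+1)=T_i(y^i(k))+\varepsilon_i(k+1)$ of $X_i$, where $\varepsilon_i(k+1)$ is the error made in solving \eqref{prox}. For $j\ne i_k$, set $x_j(k+1)=x_j(k)$.
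\end{enumerate}
\end{algorithm}

\subsection{Assumptions and Preliminary Results}\label{sec:ass}
Let $\F_0\subset\F_1\subset\cdots$ be the history of the scheme. In particular, $x(k)$ and the delays $d_{ij}(k)$ are $\F_k$-measurable.

\begin{assumption}[Player problems]\label{a1}
For each $i$, the set $X_i$ is nonempty, compact and convex, the functions $f_i(\cdot,x_{-i})$ are convex and continuously differentiable on $X_i$, and $\nabla_if_i$ is $L_i$-Lipschitz on $X$.
\end{assumption}

\begin{assumption}[Potential]\label{a2}
Some function $P$ satisfies \eqref{potential}.
\end{assumption}

\begin{assumption}[Selection, errors and delays]\label{a3}
(a) $\mathbb{P}(i_k=i\mid\F_k)=p_i$ for $i\in\N$ and $k\ge1$.
(b) $\sum_k\E[\|\varepsilon_{i_k}(k+1)\|\mid\F_k]<\infty$ a.s.
(c) All delays lie in $\{0,\dots,\tau\}$ for a fixed integer $\tau$.
\end{assumption}

These follow from Assumptions 1--3 of \cite{LS}; for the errors, note that $\|\varepsilon_{i_k}\|\le\sum_i\|\varepsilon_i\|$. We do not use the further conditions imposed there on the sampled gradients, the smoothness of $P$ and the second moments of the errors.

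Define the residuals and the error size by
\[
r_i(k)\triangleq\|T_i(y^i(k))-x_i(k)\|,\qquad \rho_k\triangleq r_{i_k}(k),\qquad e_k\triangleq\|\varepsilon_{i_k}(k+1)\|,
\]
and put $\rho_k=e_k=0$ for $k<0$. Three facts can be read off from the definitions.

{\em Bounds.} Let $D$ be the diameter of $X$, let $L\triangleq\max_iL_i$, and let $M\triangleq\max_i\max_X\|\nabla_if_i\|$. Then $r_i(k),e_k\le D$, and $f_i(\cdot,x_{-i})$ is $M$-Lipschitz. Changing one block at a time in \eqref{potential} shows that any two values of $P$ differ by at most $NMD$.

{\em Optimality.} The point $t=T_i(y)$ is the unique element of $X_i$ with
\begin{equation}\label{vi}
\big(\nabla_if_i(t,y_{-i})+\mu_i(t-y_i)\big)^T(z-t)\ge0\qquad\forall z\in X_i.
\end{equation}
This condition is preserved under limits, so $T_i$ is continuous and $r_i(k)$ is $\F_k$-measurable.

{\em Delays.} Each step $x(h+1)-x(h)$ changes one block. Hence $x(k)-y^i(k)$ is the sum of the steps that player $i$ has missed, namely those with $k-d_{i,i_h}(k)\le h<k$. Therefore
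\begin{equation}\label{delay}
\|x(k+1)-x(k)\|\le\rho_k+e_k,\qquad \|x(k)-y^i(k)\|\le\sum_{h=k-\tau}^{k-1}(\rho_h+e_h).
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}

\begin{theorem}[Almost sure convergence]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold for Algorithm~\ref{alg}, and suppose that for some $c>0$,
\begin{equation}\label{mu}
\mu_i>\frac{\tau}{2}\Big(\frac{L_i^2}{c}+c\Big)\qquad\forall i\in\N.
\end{equation}
Then the following statements hold with probability one.

\noindent(a) {\bf (square summability):} $\sum_{k=0}^\infty\|T_i(y^i(k))-x_i(k)\|^2<\infty$ for all $i\in\N$.

\noindent(b) {\bf (cluster points):} All cluster points of $\{x(k)\}$ belong to $X^*$.

\noindent(c) {\bf (connected limit set):} The cluster points form a nonempty, compact and connected set $X_c^*\subset X^*$, and $\dist(x(k),X_c^*)\to0$.
\end{theorem}

Theorem 1 of \cite{LS} requires $\mu_i>\frac{L_i}{2}+\frac{\sqrt2\,\tau}{2}\big(\frac{L_i^2}{L_{\rm ave}}+L_{\rm ave}\big)$, where $L_{\rm ave}\triangleq\frac1N\sum_iL_i$. It is therefore contained in the case $c=L_{\rm ave}$.

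\medskip\noindent{\bf Proof.} Fix a sample path and a time $k$, and write $i=i_k$, $x=x(k)$, $y=y^i(k)$ and $t=T_i(y)$. Then $y_i=x_i$ and $\|t-x_i\|=\rho_k$, so
\begin{align*}
P(x(k+1))-P(x)&\le f_i(t,x_{-i})-f_i(x)+Me_k&&\text{(by \eqref{potential})}\\
&\le\nabla_if_i(t,x_{-i})^T(t-x_i)+Me_k&&\text{(by convexity)}\\
&\le\nabla_if_i(t,y_{-i})^T(t-x_i)+L_i\rho_k\|x-y\|+Me_k&&\text{(Lipschitz gradient)}\\
&\le-\mu_i\rho_k^2+\sum_{h=k-\tau}^{k-1}L_i\rho_k(\rho_h+e_h)+Me_k&&\text{(by \eqref{vi} at $z=x_i$ and \eqref{delay}).}
\end{align*}
The summand is at most $\frac{L_i^2}{2c}\rho_k^2+\frac c2\rho_h^2+LDe_h$. Add these inequalities over $k<K$. The left side telescopes, and each index $h$ occurs for at most $\tau$ values of $k$. This gives
\[
\sum_{k<K}\Big[\mu_{i_k}-\frac\tau2\Big(\frac{L_{i_k}^2}{c}+c\Big)\Big]\rho_k^2\le NMD+(M+\tau LD)\sum_{k<K}e_k.
\]
By \eqref{mu}, there is thus a deterministic constant $C$ such that
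\begin{equation}\label{key}
\sum_{k<K}\rho_k^2\le C\Big(1+\sum_{k<K}e_k\Big)\qquad\text{on every sample path and for every }K\le\infty.
\end{equation}

(a) Fix an integer $m\ge1$. Let $K$ be the first $k$ with $\sum_{h=0}^k\E[e_h\mid\F_h]>m$, and let $K=\infty$ if there is none. Since $\{k<K\}\in\F_k$, the expectation of a nonnegative sum over $k<K$ is unchanged when its $k$th term is conditioned on $\F_k$. Hence $\E\sum_{k<K}e_k\le m$. In the same way, Assumption~\ref{a3}(a) and \eqref{key} give
\[
\E\sum_{1\le k<K}\ \sum_{i\in\N}p_i\,r_i(k)^2=\E\sum_{1\le k<K}\rho_k^2\le C(1+m).
\]
So $\sum_ke_k$ and all the sums $\sum_kr_i(k)^2$ are a.s.\ finite on $\{K=\infty\}$. By Assumption~\ref{a3}(b), almost every path has $K=\infty$ for some $m$. This proves (a).

(b) Fix a path on which these sums are finite. Then $e_k\to0$ and $r_i(k)\to0$ for all $i$, so \eqref{delay} gives $x(k+1)-x(k)\to0$ and $x(k)-y^i(k)\to0$. If $x(k)\to\bar x$ along a subsequence, then $y^i(k)\to\bar x$ and $T_i(y^i(k))\to\bar x_i$ along it. In the limit, \eqref{vi} reads $\nabla_if_i(\bar x)^T(z-\bar x_i)\ge0$ for all $i$ and all $z\in X_i$. By convexity, $\bar x\in X^*$.

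(c) Stay on the same path. As $X$ is compact, the cluster set $X_c^*$ is nonempty and compact, and $\dist(x(k),X_c^*)\to0$. Suppose that $X_c^*$ is the union of two disjoint nonempty closed sets $A$ and $B$. The function $\phi\triangleq\dist(\cdot,A)-\dist(\cdot,B)$ is negative on $A$ and positive on $B$, so $\phi(x(k))<0\le\phi(x(k+1))$ for infinitely many $k$. For these $k$ we have $|\phi(x(k))|\le2\|x(k+1)-x(k)\|\to0$. Hence $\phi$ vanishes at some cluster point, which then lies in neither $A$ nor $B$. This is a contradiction. \hfill$\Box$

\begin{remark}\rm
(i) The set in (c) must be allowed to depend on the sample path, here and in \cite{LS}. Take $f_1=f_2=P=-x_1x_2$ on $[-1,1]^2$ and $x(0)=(1,-1)$, with no errors or delays. The equilibria are $(0,0)$ and $\pm(1,1)$. If player 2 is drawn in the first $\lceil2\mu_2\rceil$ rounds, the iterates reach $(1,1)$ and stay there. If player 1 is drawn in the first $\lceil2\mu_1\rceil$ rounds, they end at $(-1,-1)$. Both events have positive probability.

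(ii) The proofs of (c) and of convergence in mean in the arXiv version of \cite{LS} use $\sum_k\E\|\varepsilon_i(k+1)\|<\infty$. This does not follow from the almost sure finiteness of the sum of conditional means. The stopping time makes it unnecessary.
\end{remark}

We next consider the gap function $G(x)\triangleq\max_{z\in X}\sum_i\nabla_if_i(x)^T(x_i-z_i)$. For differentiable $P$, it equals the function $\max_{z\in X}\nabla P(x)^T(x-z)$ of \cite[Theorem 2]{LS}, by \eqref{potential}.

\begin{theorem}[Convergence in mean]\label{thm:mean}
Under the hypotheses of Theorem~\ref{thm:main}, $G(x(k))\to0$ a.s.\ and $\E[G(x(k))]\to0$.
\end{theorem}
{\bf Proof.} The function $G$ is continuous on the compact set $X$ and vanishes on $X^*$. Theorem~\ref{thm:main}(b) gives the first claim, and bounded convergence gives the second. \hfill$\Box$

\subsection{A Local Parameter Condition and Weighted Potential Games}\label{sec:local}
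Condition \eqref{mu} couples the players through $c$, whereas player $i$ alone would choose $c=L_i$. In fact all players may make this choice at once.

\begin{theorem}[Local parameter condition]\label{thm:local}
Theorems \ref{thm:main} and \ref{thm:mean} remain true if \eqref{mu} is weakened to $\mu_i>\tau L_i$ for all $i\in\N$.
\end{theorem}
{\bf Proof.} Condition \eqref{mu} was used only to obtain \eqref{key}, so it is enough to prove \eqref{key} again. Let $u$ and $v$ be supported on different blocks $i$ and $j$, and let $z,z+u,z+v\in X$. By \eqref{potential},
\[
P(z+v+u)-P(z+v)-P(z+u)+P(z)=\int_0^1\big(\nabla_if_i(z+v+su)-\nabla_if_i(z+su)\big)^Tu_i\,ds.
\]
The right side is at most $L_i\|u\|\|v\|$. The left side is symmetric in $u$ and $v$, so it is at most $\min(L_i,L_j)\|u\|\|v\|$.

Take $i,x,y,t$ as in the proof of Theorem~\ref{thm:main}, and let $u$ be supported on block $i$ with $u_i=t-x_i$. Convexity and \eqref{vi} give $P(y+u)-P(y)\le-\mu_i\rho_k^2$. Move a point $z$ from $y$ to $x$ by adding the missed steps $v=x(h+1)-x(h)$ in increasing order of $h$. None of them lies in block $i$, and $z$ stays in $X$ because each of its blocks runs through past strategies. By the bound above, step $h$ raises $P(z+u)-P(z)$ by at most $\min(L_{i_k},L_{i_h})\rho_k(\rho_h+e_h)$. Since $P(x(k+1))\le P(x+u)+Me_k$, we obtain
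\[
P(x(k+1))-P(x(k))\le-\mu_{i_k}\rho_k^2+\sum_{h=\max(0,k-\tau)}^{k-1}\Big(\frac{L_{i_k}\rho_k^2+L_{i_h}\rho_h^2}{2}+LDe_h\Big)+Me_k.
\]
Summation gives $\sum_{k<K}(\mu_{i_k}-\tau L_{i_k})\rho_k^2\le NMD+(M+\tau LD)\sum_{k<K}e_k$, and \eqref{key} follows. \hfill$\Box$

\medskip The next statement contains \cite[Corollary 3]{LS}, where the condition on $\mu_i$ involves the weights.

\begin{corollary}[Weighted potential games]
Theorem~\ref{thm:local} remains true if the right side of \eqref{potential} is multiplied by a weight $w_i>0$.
\end{corollary}
{\bf Proof.} Replace $(f_i,\mu_i,L_i)$ by $(w_if_i,w_i\mu_i,w_iL_i)$. This restores \eqref{potential}, and it leaves $T_i$, $X^*$ and the condition $\mu_i>\tau L_i$ unchanged. The proof of Theorem~\ref{thm:mean} applies to the gap function of either game. \hfill$\Box$

\section{Misspecified Potential Games}\label{sec:mis}
We now deduce \cite[Theorem 4]{LS}. No further estimate of the potential is needed.

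\subsection{Algorithm Design and Assumptions}
Let $T_i(y,\theta)$ be given by \eqref{prox} with the cost $f_i(\cdot\,;\theta)$. Player $i$ keeps an estimate $\theta_i(k)\in\Theta$ of $\theta^*$. It uses batches of size $N_i(k)\triangleq\lfloor\Gamma_i(k)^{2(1+\delta)}\rfloor$, where $\delta>0$ and $\Gamma_i(k)\triangleq1+\#\{h<k:i_h=i\}$. The history $\F_k$ now also records $\theta_i(k)$ and $\Gamma_i(k)$.

\begin{algorithm}[H]
\caption{The scheme of \cite{LS} with learning}\label{alg2}
Run Algorithm~\ref{alg} with the following update for player $i=i_k$:
\begin{align*}
x_i(k+1)&=T_i(y^i(k),\theta_i(k))+\varepsilon_i(k+1)\in X_i,\\
\theta_i(k+1)&=\Pi_\Theta\big[\theta_i(k)-\big(\nabla g(\theta_i(k))+\zeta_k\big)/L_g\big].
\end{align*}
Here $\zeta_k$ is the error in an average of $N_i(k)$ sampled gradients of $g$. The other players keep their strategies and estimates.
\end{algorithm}

\begin{assumption}[Misspecified problem]\label{a4}
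(a) The costs $f_i(\cdot\,;\theta^*)$ satisfy Assumptions \ref{a1} and \ref{a2}.

\noindent(b) For $\theta\in\Theta$, the cost $f_i(x;\theta)$ is convex and continuously differentiable in $x_i$, and $\|\nabla_if_i(x;\theta)-\nabla_if_i(x;\theta^*)\|\le L_{\theta^*}\|\theta-\theta^*\|$ for all $x\in X$.

\noindent(c) The set $\Theta$ is closed and convex. On it, $g$ is $\mu_g$-strongly convex and $\nabla g$ is $L_g$-Lipschitz.

\noindent(d) $\E[\|\zeta_k\|^2\mid\F_k,i_k]\le M_2^2/N_{i_k}(k)$ for a constant $M_2$.
\end{assumption}
Part (d) is the variance bound used in \cite{LS}. It holds for conditionally independent unbiased samples of variance at most $M_2^2$.

\subsection{Convergence Analysis}

\begin{theorem}[Convergence with learning]\label{thm:mis}
Let Assumptions \ref{a3} and \ref{a4} hold for Algorithm~\ref{alg2}, and let $\mu_i>\tau L_i$ for all $i\in\N$.

\noindent(a) Almost surely, $\sum_k\|\theta_i(k)-\theta^*\|<\infty$, and hence $\sum_k\|\theta_i(k)-\theta^*\|^2<\infty$, for all $i\in\N$.

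\noindent(b) All conclusions of Theorems \ref{thm:main} and \ref{thm:mean} hold for the costs $f_i(\cdot\,;\theta^*)$ and the maps $T_i(\cdot,\theta^*)$.
\end{theorem}

In \cite{LS}, $L_i=L_x$ and $\mu_i=\mu>L_x/2+\sqrt3L_x\tau$ for all $i$. In that case Theorem~\ref{thm:main} with $c=L_x$ can replace Theorem~\ref{thm:local} in the proof.

\medskip\noindent{\bf Proof.} (a) We first recall why an exact projected gradient step contracts (cf.\ \cite{Bubeck}). For $\theta\in\Theta$, the point $\bar\theta=\Pi_\Theta[\theta-\nabla g(\theta)/L_g]$ minimizes $Q(v)\triangleq g(\theta)+\nabla g(\theta)^T(v-\theta)+\frac{L_g}2\|v-\theta\|^2$ over $\Theta$, and $Q(\bar\theta)\ge g(\bar\theta)\ge g(\theta^*)$. The strong convexity of $Q$ and of $g$ yields
\[
g(\theta^*)+\frac{L_g}2\|\bar\theta-\theta^*\|^2\le Q(\theta^*)\le g(\theta^*)+\frac{L_g-\mu_g}2\|\theta-\theta^*\|^2.
\]
Put $q\triangleq\sqrt{1-\mu_g/L_g}<1$ and $a_k\triangleq\|\theta_i(k)-\theta^*\|$. Since $\Pi_\Theta$ is nonexpansive, $a_{k+1}\le qa_k+\|\zeta_k\|/L_g$ when $i_k=i$. Otherwise $a_{k+1}=a_k$. Summation gives
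\[
(1-q)\sum_{k:\,i_k=i}a_k\le a_0+\frac1{L_g}\sum_{k:\,i_k=i}\|\zeta_k\|.
\]
Take expectations given $\F_0$, and note that $\Gamma_i(k)=n$ at the $n$th update of player $i$. Assumptions \ref{a3}(a) and \ref{a4}(d) give
\[
(1-q)\,p_i\,\E\Big[\sum_{k\ge1}a_k\ \Big|\ \F_0\Big]\le a_0+\frac{M_2}{L_g}\sum_{n\ge1}\lfloor n^{2(1+\delta)}\rfloor^{-1/2}<\infty,
\]
which proves (a).

(b) Let $t=T_i(y,\theta)$ and $t^*=T_i(y,\theta^*)$. Test the condition \eqref{vi} for each point at the other, and add. Since $\nabla_if_i(\cdot,y_{-i};\theta^*)$ is monotone,
\begin{align*}
\mu_i\|t-t^*\|^2&\le\big(\nabla_if_i(t^*,y_{-i};\theta^*)-\nabla_if_i(t,y_{-i};\theta)\big)^T(t-t^*)\\
&\le\big(\nabla_if_i(t,y_{-i};\theta^*)-\nabla_if_i(t,y_{-i};\theta)\big)^T(t-t^*)\le L_{\theta^*}\|\theta-\theta^*\|\,\|t-t^*\|.
\end{align*}
Thus $\{x(k)\}$ is a run of Algorithm~\ref{alg} for the correctly specified game, with an error at time $k$ of norm at most
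\[
\|\varepsilon_{i_k}(k+1)\|+\sum_{i\in\N}\frac{L_{\theta^*}}{\mu_i}\|\theta_i(k)-\theta^*\|.
\]
The second term is $\F_k$-measurable, and it is a.s.\ summable by (a). The new errors therefore satisfy Assumption~\ref{a3}(b), and Theorem~\ref{thm:local} applies. \hfill$\Box$

\section{Concluding Remarks}
The convergence theorem of Lei and Shanbhag rests on the pathwise inequality \eqref{key}, which holds for every order of play and every pattern of delays bounded by $\tau$. Probability is needed only to show that the errors are summable and to pass from the selected player to all players, and one stopping time does both. The conclusions hold whenever $\mu_i>\tau L_i$ for each player, also for weighted and misspecified games. We make no claim that the constant in this condition is optimal.

\end{document}
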